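\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{On the Q-Function Relaxation of Symmetric Storage Allocations: A Corrected Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Andriyanova and Olmos on the Q-function relaxation of the symmetric storage allocation problem, with $N$ nodes, a budget $1\le T\le N$ and an access probability $0<p<1$. As published, the theorem cannot be proved, because two of its five cases are false even for integer $T$. First, we find all solutions of the relaxation, whose variable is real, by a short argument based on one lower bound. After rounding down, this gives the first three published cases and corrects the last two. Then, in a separate and longer argument, we solve the variant in which the variable must be an integer.
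\end{abstract}

\section{Introduction}

A distributed storage system protects a file by encoding it and spreading the coded data over nodes that may be unreachable. With a fixed budget, one can put large pieces on a few nodes or small pieces on many. Leong, Dimakis and Ho \cite{LDH} studied this choice when the nodes are reached independently. If all used nodes hold the same amount of data, the recovery probability is a binomial tail, and it need not be monotone in the number of used nodes.

Andriyanova and Olmos \cite{AO} replaced this tail by a Gaussian one and allowed the number of used nodes to be real. Their main theorem \cite[Theorem~1]{AO} lists the solution in five cases and underlies their treatment of memory-limited systems. It comes with an outline of a proof, and we know of no later proof or correction.

Cases 4 and 5 of that theorem are false, so what we prove is a corrected statement. It concerns the same problem and gives every solution, for all access probabilities $0<p<1$ and all budgets $T$ between $1$ and the number $N$ of nodes (Section~\ref{sec:real}). Our main contribution is its proof. Erasing a ceiling from the objective gives a monotone bound that is exact at the multiples of $T$. This bound leaves at most one comparison to be made.

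As a complement, we solve the relaxation over the integers, for the same range of parameters (Section~\ref{sec:integer}). The main proof does not use this part.

\section{The Relaxed Allocation Problem Revisited}
\label{sec:real}

\subsection{System Model and Previous Work}

Throughout, $N$ is a positive integer, $T$ is real, and
\[
1\le T\le N,\qquad 0<p<1,\qquad L=\lfloor N/T\rfloor .
\]
This is the parameter range of \cite{LDH}. A file of unit size is encoded by an MDS code, and $n$ of the $N$ nodes receive $T/n$ units each. Every node is reached independently with probability $p$. Recovery requires $\lceil n/T\rceil$ of the used nodes, which leads to
\[
(P1):\quad \max_{n\in\{1,\dots,N\}}\ \sum_{i=\lceil n/T\rceil}^{n}\binom ni p^i(1-p)^{n-i}.
\]
It is shown in \cite[Theorem~4 and Corollary~2]{LDH} that $\lfloor T\rfloor$ solves (P1) if $p\le 1/\lceil T\rceil$, and that $\lfloor LT\rfloor$ or $N$ does if $p\ge 4/(3\lfloor T\rfloor)$. That paper also reviews earlier work on routing, including a phase transition observed in \cite{TH} and a Gaussian formulation in \cite{JDPF}.

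Let $Q(x)=(2\pi)^{-1/2}\int_x^\infty e^{-t^2/2}\,dt$ for $x\in\mathbb R$. The relaxation of \cite{AO} is
\[
(P2):\quad \max_{n\in\mathbb R,\ 1\le n\le N}\ Q\left(\frac{\lceil n/T\rceil-np}{\sqrt{np(1-p)}}\right).
\]
With the abbreviation
\[
\bar p=\frac{L+1}{N-\sqrt{LT}}+\frac{1}{N\sqrt{LT}-\sqrt T},
\]
the solution announced in \cite[Theorem~1]{AO} is
\begin{equation}
\label{eq:published}
\begin{array}{lll}
\lfloor T\rfloor, & pT<1 & \text{(Case 1)};\\[2pt]
\lfloor T\rfloor,\lfloor 2T\rfloor,\dots,\lfloor LT\rfloor, & pT=1 & \text{(Case 2)};\\[2pt]
\lfloor LT\rfloor, & \frac1T<p<\frac{L+1}N & \text{(Case 3)};\\[2pt]
N, & \frac{L+1}N\le p\le\bar p & \text{(Case 4)};\\[2pt]
\lfloor LT\rfloor, & p>\bar p & \text{(Case 5)}.
\end{array}
\end{equation}
Since $n$ is real in (P2), we read the floors as rounding applied after the optimization. The other reading, in which $n$ is an integer from the start, is the subject of Section~\ref{sec:integer}.

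\subsection{Solution of (P2)}

The function $Q$ is strictly decreasing, so (P2) asks for the minimizers of
\begin{equation}
\label{eq:z}
z(n)=\frac{\lceil n/T\rceil}{\sqrt n}-p\sqrt n .
\end{equation}
Put $p^*=+\infty$ if $LT=N$, and otherwise
\begin{equation}
\label{eq:pstar}
p^*=\frac1T+\frac{L+1-N/T}{N-\sqrt{NLT}} .
\end{equation}
The last numerator is positive and its denominator lies in $(0,N)$. Replacing that denominator by $N$ shows that
\begin{equation}
\label{eq:order}
p^*>\frac{L+1}{N}>\frac1T .
\end{equation}

\begin{theorem}
\label{thm:real}
Let $1\le T\le N$ and $0<p<1$. The set of solutions of (P2) is
\[
\begin{cases}
\{T\}, & p<1/T;\\
\{T,2T,\dots,LT\}, & p=1/T;\\
\{LT\}, & 1/T<p<p^*;\\
\{LT,N\}, & p=p^*;\\
\{N\}, & p>p^*.
\end{cases}
\]
If $T$ is an integer, the same holds when $n$ is restricted to the integers.
\end{theorem}

The complete proof is in Appendix~\ref{app:real}. Some of its ingredients are borrowed. Moving to the right end of an interval on which $\lceil n/T\rceil$ is constant is an idea from \cite[Section~II-C]{LDH}. The split according to the sign of $pT-1$ and the final comparison of $LT$ with $N$ appear in \cite[Appendix~A]{AO}.

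The outline in \cite{AO} first reduces (P2) to a list of candidates, by a lemma whose proof is omitted. For $pT>1$ it then asserts monotonicity along $\lfloor T\rfloor,\dots,\lfloor LT\rfloor$ and separates two subcases according to the sign of $Np-L-1$. The range $pT\le1$ is not worked out. In our proof, one inequality replaces the candidate list and the monotonicity along it in all three regimes, and one factorization replaces the two subcases.

\subsection{Comparison with the Published Statement}

By \eqref{eq:order}, rounding down the solutions in Theorem~\ref{thm:real} gives Cases 1--3 of \eqref{eq:published}. The next example refutes Cases 4 and 5. It involves only integer $T$ and $n$, so it applies to both readings of the floors.

\begin{example}
Take $N=45$ and $T=10$, as in \cite[Fig.~1]{AO}. Then $(L+1)/N=1/9$, $\bar p\approx0.133$ and $p^*\approx0.294$. At $p=1/8$, Case 4 selects $45$, but
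\[
z(40)=-\frac1{\sqrt{40}}<-\frac{5/8}{\sqrt{45}}=z(45).
\]
At $p=1/2$, Case 5 selects $40$, but
\[
z(45)=-\sqrt{245/36}<-\sqrt{32/5}=z(40).
\]
\end{example}

\begin{remark}
The failure is not confined to this example. By \eqref{eq:order}, Case 4 is wrong at $p=(L+1)/N$ whenever $LT<N$ and $L+1<N$. In part a) of \cite[Appendix~A]{AO}, the inequality between two values of $Q$ is not reversed on passing to their arguments. Moreover, the inequality obtained there is equivalent to $p>p^*$, rather than to $p>\bar p$.
\end{remark}

\section{Extension: When the Number of Used Nodes Is an Integer}
\label{sec:integer}

Let (P2$'$) denote (P2) with $n\in\{1,\dots,N\}$. Theorem~\ref{thm:real} solves it for integer $T$. For other budgets, the answer depends on how well $1/T$ is approximated by fractions. Write
\[
k(n)=\lceil n/T\rceil,\qquad r(n)=k(n)/n,\qquad P_n=(n,k(n)).
\]
Call $n\in\{1,\dots,N\}$ a \emph{record} if $r(n)<r(m)$ for all integers $1\le m<n$. Call it a \emph{corner} if $P_n$ is a vertex of the lower convex hull of $P_0=(0,0),P_1,\dots,P_N$. Let $n_1<\dots<n_t$ be the integers that are records or corners. This list does not depend on $p$. For $u<v$, put
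\[
\tau(u,v)=\frac{r(v)\sqrt v-r(u)\sqrt u}{\sqrt v-\sqrt u}.
\]
Set $\tau_j=\tau(n_j,n_{j+1})$ for $1\le j<t$, with $\tau_0=-\infty$ and $\tau_t=+\infty$.

\begin{theorem}
\label{thm:integer}
Let $1\le T\le N$ and $0<p<1$. Then $\tau_0<\tau_1<\dots<\tau_t$, and $n_j$ solves (P2$'$) whenever $\tau_{j-1}\le p\le\tau_j$. It is the only solution if both inequalities are strict.
\end{theorem}

The proof is in Appendix~\ref{app:integer}. Its tools are classical: Klein's picture of rational approximation through convex hulls of lattice points \cite{K}, and the determinant arguments used for Farey fractions \cite[Chapter~III]{HW}.

\begin{example}
For $N=8$ and $T=5/2$, the records are $1,2,5$ and the corners are $5,7,8$. The thresholds in $(0,1)$ are $\tau(2,5)\approx0.23$ and $\tau(5,7)\approx0.58$, and between them the only solution is $5$. However, \eqref{eq:published} gives $2$ at $p=1/3$ and $7$ at $p=3/7$. Under the integer reading, therefore, Cases 1 and 3 can fail as well.
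\end{example}

\section{Conclusion}

We have solved the Q-function relaxation for $1\le T\le N$ and $0<p<1$. Two points deserve attention:
\begin{itemize}
\item For real $n$ and $pT>1$, the solution changes at most once as $p$ grows. It moves from $LT$ to $N$ at $p^*$ and never returns.
\item Our theorems concern the relaxed objective. We make no claim about its agreement with (P1), or about the memory-limited results of \cite{AO}. Since \cite[Lemma~1]{AO} repeats Cases 4 and 5, it should be re-examined.
\end{itemize}

\appendices

\section{Proof of Theorem \ref{thm:real}}
\label{app:real}

Put $\varepsilon=1/T-p$. Erasing the ceiling in \eqref{eq:z} gives
\begin{equation}
\label{eq:bound}
z(n)\ge\varepsilon\sqrt n,\quad\text{with equality iff } n/T\in\mathbb Z .
\end{equation}
Also, \eqref{eq:z} shows that $z$ is strictly decreasing on $[1,T]$ and on $(LT,N]$, since the ceiling is constant on each.

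If $\varepsilon=0$, then \eqref{eq:bound} says that the minimizers are exactly $T,2T,\dots,LT$.

If $\varepsilon>0$, then $z(n)\ge\varepsilon\sqrt n>\varepsilon\sqrt T=z(T)$ for $n>T$. As $z$ decreases on $[1,T]$, the only minimizer is $T$.

If $\varepsilon<0$, then $z(n)\ge\varepsilon\sqrt n>\varepsilon\sqrt{LT}=z(LT)$ for $n<LT$. As $z$ decreases on $(LT,N]$, only $LT$ and $N$ remain. When they differ, the choice between them is decided by
\begin{align*}
z(N)-z(LT)&=\varepsilon\big(\sqrt N-\sqrt{LT}\big)+\frac{L+1-N/T}{\sqrt N}\\
&=\big(\sqrt N-\sqrt{LT}\big)(p^*-p).
\end{align*}

For integer $T$ all these minimizers are integers, which gives the last assertion. \hfill$\square$

\section{Proof of Theorem \ref{thm:integer}}
\label{app:integer}

Let $\rho$ be the minimum of $r$ on $\{1,\dots,N\}$, and let $b$ and $c$ be its smallest and largest minimizers. Then $b$ is the last record and $c$ is the first corner. The function $r$ strictly decreases along the records. It strictly increases along the corners, because for corners $u<v$ the point $P_u$ lies strictly below the chord $P_0P_v$.

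\emph{Step 1: the list contains a solution.}
Let $n$ minimize $z(n)=\sqrt n\,(r(n)-p)$ over $\{1,\dots,N\}$.
\begin{itemize}
\item If $p<\rho$, any $m<n$ with $r(m)\le r(n)$ would have $z(m)<z(n)$. So $n$ is a record.
\item If $p=\rho$, the solutions are the minimizers of $r$, which include $b$ and $c$.
\item If $p>\rho$, then $z(n)<0$, so $x\mapsto px+z(n)\sqrt x$ is strictly convex. Its graph contains $P_n$, and no $P_m$ lies below it. All other $P_m$ thus lie strictly above the tangent at $P_n$. So $n$ is a corner.
\end{itemize}
Hence the list contains a solution. It contains all solutions unless $p=\rho$ and $b<c$, and in that case $p=\tau(b,c)$ is one of the thresholds. Since
\[
z(n_{j+1})-z(n_j)=\big(\sqrt{n_{j+1}}-\sqrt{n_j}\big)(\tau_j-p),
\]
it remains only to show that the $\tau_j$ strictly increase.

\emph{Step 2: the thresholds increase.}
Let $u<v<w$ be consecutive members of the list, and put
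\begin{align*}
A&=\frac{k(v)-k(u)}{v-u}-r(v)=\frac{uk(v)-vk(u)}{v(v-u)},\\
B&=\frac{k(w)-k(v)}{w-v}-r(v)=\frac{vk(w)-wk(v)}{v(w-v)}.
\end{align*}
These have the signs of $r(v)-r(u)$ and $r(w)-r(v)$, respectively. We must prove that
\begin{equation}
\label{eq:goal}
A\big(1+\sqrt{v/u}\big)<B\big(1+\sqrt{v/w}\big),
\end{equation}
because the two sides equal $\tau(u,v)-r(v)$ and $\tau(v,w)-r(v)$. There are three cases.

a) \emph{$v\in\{b,c\}$.} Here $A\le0\le B$, and they are not both zero, so \eqref{eq:goal} holds.

b) \emph{$v<b$.} Here $u,v,w$ are consecutive records. Let $(m,i)$ be a lattice point of the triangle $P_0P_uP_v$ other than $P_0$ and $P_v$. Then $0<m<v$ and $1/T\le i/m\le r(u)$, so $r(m)\le i/m\le r(u)$. But $u$ is the smallest minimizer of $r$ on $\{1,\dots,v-1\}$, so $i/m=r(u)$ and $m\ge u$. The point therefore lies on the side $P_0P_u$ and equals $P_u$.

A lattice triangle whose only lattice points are its vertices has area $1/2$ (a special case of Pick's theorem; see also \cite[Chapter~III]{HW}). Applying this to the pairs $u,v$ and $v,w$ gives
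\[
vk(u)-uk(v)=1=wk(v)-vk(w).
\]
So $v$ is coprime to $k(v)$ and divides $(u+w)k(v)$. Hence $v$ divides $u+w$, and $u+w>v$ forces $w-v\ge v-u$. Consequently
\[
A=\frac{-1}{v(v-u)}\le\frac{-1}{v(w-v)}=B<0,
\]
which implies \eqref{eq:goal}, since $v/u>v/w$.

c) \emph{$v>c$.} Here $u,v,w$ are consecutive corners and $0<A<B$. Write the slope of $P_uP_v$ as $\alpha/a$ in lowest terms, so that $1\le a\le v-u$. Choose integers $q,\kappa$ with
\[
\alpha q-\kappa a=1,\qquad N-u-a<q\le N-u .
\]
Then $q>N-v\ge w-v$. The point $P_u+(q,\kappa)$ lies strictly below the line $P_uP_v$, hence strictly below $P_{u+q}$. Its height is an integer, so $k(u)+\kappa<(u+q)/T$. This gives $\kappa/q<1/T\le r(v)$. Therefore
\[
A<\frac\alpha a-\frac\kappa q=\frac1{aq}<\frac1{a(w-v)}\le B-A,
\]
where the last step holds because $B-A$ is a positive difference of fractions with denominators $w-v$ and $a$. Thus $B>2A$.

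Finally, $2c>N$, since otherwise $r(2c)\le r(c)$ would contradict the choice of $c$. So $v/u<2$ and $v/w>1/2$, and
\[
B\big(1+\sqrt{v/w}\big)>A\big(2+\sqrt2\big)>A\big(1+\sqrt{v/u}\big).
\]
This is \eqref{eq:goal}. \hfill$\square$

\end{document}
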